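# A short convergence proof for the Coleman–Li trust region and affine scaling method with linear inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence results of Coleman and Li for their trust region and affine scaling interior point method (TRAM). As in their analysis, the objective is smooth, the level set is compact, the active constraints are linearly independent on it, and the steps satisfy explicit decrease conditions. Every limit point then satisfies the first order necessary conditions. The second order necessary condition holds at some limit point and at every isolated one. If a limit point satisfies second order sufficiency and strict complementarity, the iterates converge to it, and suitably damped trust region steps converge superlinearly. The rate is quadratic if the Hessian is Lipschitz continuous at that point. This hypothesis is missing from the original statement, and an example shows that it cannot be omitted.

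**Key words.** trust region – affine scaling – interior point method – least squares multipliers – convergence analysis

## 1. Introduction

Affine scaling methods, which go back to Dikin [9], keep their iterates strictly feasible by shortening directions that point toward nearby constraints. Trust regions provide a way to handle negative curvature. Coleman and Li combined the two ideas, first for bounds [3] and then [4] for the problem

$$\min_{x\in\Re^n} f(x)\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

where $A^T=[a_1,\dots,a_m]$. We write $\mathcal F=\{x:Ax\ge b\}$ and $int(\mathcal F)=\{x:Ax>b\}$. Throughout, $f$ is continuously differentiable on $\mathcal F$ and a point $x_0\in int(\mathcal F)$ is given.

The convergence theory of the resulting method, TRAM, is developed in [5] through eleven lemmas and six theorems. Its main result consists of Theorems 1, 2, 4 and 6 there, which correspond to Theorems 1–4 below. One correction is needed. Theorem 6 of [5] asserts a quadratic rate for twice continuously differentiable $f$, which is false in that generality. We prove a superlinear rate under the original hypotheses, and the quadratic rate when the Hessian is Lipschitz continuous at the solution.

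We know of no later proof of these results for TRAM itself. The first order analysis in [5] follows the classical pattern [6,13], in which a liminf result is proved and then upgraded to a limit. This pattern is still in use [16]. Curtis, Lubberts and Robinson [7] avoid it for unconstrained problems, but they change the radius update. For bound constraints, Heinkenschloss, Ulbrich and Ulbrich [11] and Kanzow and Klug [12] obtain local results without strict complementarity, but they change the scaling. A derivative-free method with backtracking for (1) is studied in [10].

Here the method is left unchanged, and the proof is shortened in four ways.

- Two elementary lemmas exclude a nonstationary limit point directly. They replace the first order liminf stage, both double subsequence arguments, and the summations of radii in [5]. They also serve the second order analysis.
- Cramer's rule shows that perturbing the scaling preserves the sign of the relevant multiplier at every iteration. Dual feasibility then follows in the same way as complementarity.
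- The trust region multiplier cancels from the normal equations for the multipliers of the subproblem. This gives one inequality, (16), which controls the step to the boundary both globally and locally.
- Near a solution, steps are accepted because of the first order decrease bound, and the rate is read from one linear equation.

Two textbook results are used without proof: the optimality conditions for a trust region subproblem, and the fact that second order sufficiency gives a strict local minimizer. No result of [5] is assumed, and borrowed arguments are credited where they occur.

The method is recalled in §2. Global convergence is proved in §3 and local convergence in §4, and §5 concludes.

## 2. The method TRAM

The method and its decrease conditions are those of [5]. The norm $\|\cdot\|$ is the 2-norm, and the subscripts $k$ and $*$ denote evaluation at $x_k$ and $x_*$. Let $r(x)=Ax-b$ and $D(x)=\operatorname{diag}(r(x))$. At a feasible point, the first order necessary conditions consist of *complementarity*,

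$$\nabla f(x)=A^T\lambda,\qquad D(x)\lambda=0, \tag{2}$$

and *dual feasibility*, $\lambda\ge0$. Multipliers are estimated from the least squares problem

$$\min_{y\in\Re^m}\ \|\nabla f(x)-A^Ty\|^2+y^TD(x)y. \tag{3}$$

Suppose that $N(x)=AA^T+D(x)$ is nonsingular, as it is in $int(\mathcal F)$. The solution $\lambda(x)$ of (3), the projected gradient direction $g(x)$, and the square root $\sigma(x)$ of the minimum value are given by

$$N\lambda=A\nabla f,\qquad g=A^T\lambda-\nabla f,\qquad \sigma^2=\|g\|^2+\lambda^TD\lambda. \tag{4}$$

Thus (2) has a solution exactly when $\sigma(x)=0$, and that solution is $\lambda(x)$.

A second scaling $\tilde D_k$ lets the iterates leave a constraint whose multiplier is negative. Let $j=j_k$ minimize $(\lambda_k)_i$ over the set $\{i:(r_k)_i<-(\lambda_k)_i\}$, with ties broken arbitrarily. Then $\tilde D_k$ is $D_k$ with its $j$th diagonal entry replaced by 1. If the set is empty, $j_k$ is undefined and $\tilde D_k=D_k$. Using $\tilde D_k$ in (3) and (4) defines $\tilde N_k$, $\tilde\lambda_k$, $\tilde g_k$ and $\tilde\sigma_k$.

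Let $B_k$ be symmetric, $\psi_k(d)=\nabla f_k^Td+\frac12d^TB_kd$, and $C_k=\operatorname{diag}(|\lambda_k|)$. For $S\in\{D_k,\tilde D_k\}$, let $\|\cdot\|_S$ be the norm of the inner product

$$\langle u,v\rangle_S=u^Tv+(Au)^TS^{-1}Av.$$

The trust region subproblem is

$$\min_d\ q_S(d)\stackrel{\rm def}{=}\psi_k(d)+\tfrac12(Ad)^TS^{-1}C_kAd\quad\text{subject to}\quad\|d\|_S\le\Delta_k. \tag{5}$$

We write $q_k$, $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ when $S=D_k$, and $\tilde q_k$ when $S=\tilde D_k$. Note that $\psi_k\le q_S$ and $\|d\|\le\|d\|_S$. From (4),

$$Ag_k=-D_k\lambda_k,\qquad \nabla f_k^Td=-\langle g_k,d\rangle_k\ \text{ for all }d,\qquad \sigma_k^2=\|g_k\|_k^2=-\nabla f_k^Tg_k. \tag{6}$$

The same identities hold for the perturbed quantities with $S=\tilde D_k$.

Given a direction $d$, call $t\ge0$ *admissible* if $\|td\|_S\le\Delta_k$ and $x_k+td\in\mathcal F$. Let $t^*$ minimize $q_S(td)$ over the admissible $t$. The *damped step* is $d^*=\theta_kt^*d$, where $0<\theta_0\le\theta_k<1$. This defines $g_k^*$, using $S=D_k$, and $\tilde g_k^*$, using $S=\tilde D_k$.

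Let $p_k$ be a global solution of (5) with $S=D_k$. Its damped step is

$$p_k^*=\alpha_kp_k,\qquad \alpha_k=\theta_k\tau_k,\qquad \tau_k=\max\{t\in[0,1]:x_k+tp_k\in\mathcal F\}.$$

Formula (14) below confirms that $\tau_k$ is a minimizing admissible stepsize.

> **TRAM.** Fix $0<\mu<\eta<1$, $0<\gamma_1<1<\gamma_2$, $\beta_s>0$ and $\Delta_0>0$. For $k=0,1,\dots$:
>
> **Step 1.** Choose $s_k$ with
> $$x_k+s_k\in int(\mathcal F),\qquad\|s_k\|\le\beta_s\Delta_k,\qquad\pi_k\stackrel{\rm def}{=}-\psi_k(s_k)>0. \tag{7}$$
>
> **Step 2.** Let $\rho_k=(f_k-f(x_k+s_k))/\pi_k$. If $\rho_k>\mu$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
>
> **Step 3.** Choose $\Delta_{k+1}$ in $(0,\gamma_1\Delta_k]$ if $\rho_k\le\mu$, in $[\gamma_1\Delta_k,\Delta_k]$ if $\mu<\rho_k<\eta$, and in $[\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\ge\eta$.

**Fig. 1.** The method of Coleman and Li

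With constants $\beta_{cs},\beta_{df},\beta_q\in(0,1)$, the decrease conditions are:

**(AS.1)** $\ \psi_k(s_k)<\beta_{cs}\,q_k(g_k^*)$.

**(AS.2)** $\ \psi_k(s_k)<\beta_{df}\,\tilde q_k(\tilde g_k^*)$.

**(AS.3)** $\ q_k(s_k)<\beta_q\,q_k(p_k^*)$ and $B_k=\nabla^2f_k$.

## 3. Global convergence

From now on, $\{x_k\}$ is an infinite sequence generated by TRAM, $\{B_k\}$ is bounded, and the following assumption of [5] holds.

**(AS.0)** The level set $\mathcal L=\{x\in\mathcal F:f(x)\le f(x_0)\}$ is compact, and $[A,-D(x)^{1/2}]$ has full row rank for every $x\in\mathcal L$.

The rank condition says that the active constraint normals are linearly independent, or equivalently that $N(x)$ is positive definite. Hence $N^{-1}$, $\lambda$ and $\sigma$ are continuous and bounded on $\mathcal L$.

The letters $c$ and $K$ denote positive constants, independent of $k$, which may change between occurrences. A statement holds *near $x_*$* if it holds for all large $k$ for which $x_k$ lies in some fixed neighborhood of $x_*$.

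On a successful iteration,

$$f_k-f_{k+1}\ge\mu\pi_k>0. \tag{8}$$

So the iterates stay in $\mathcal L$, and $f_k$ decreases to a limit, which is the value of $f$ at every limit point. Taylor's theorem and uniform continuity on compact sets give

$$f(x_k+s)-f_k-\psi_k(s)=o(\|s\|^\ell)\quad\text{as }s\to0\text{ with }x_k+s\in\mathcal F, \tag{9}$$

uniformly for large $k$. This always holds for $\ell=1$. It holds for $\ell=2$ if $f$ is twice continuously differentiable and $B_k=\nabla^2f_k$ for large $k$.

The first two lemmas do not involve the scaling.

**Lemma 1.** *Let (9) hold with $\ell\in\{1,2\}$. There is no $c>0$ such that $\pi_k\ge c\min\{\Delta_k,1\}^\ell$ for all large $k$.*

*Proof.* Suppose there is. By (7) and (9), there exists $\delta>0$ such that $\rho_k\ge\eta$ whenever $k$ is large and $\Delta_k\le\delta$. Unsuccessful iterations shrink the radius geometrically, so infinitely many iterations are successful. By (8), their radii tend to zero.

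Every late successful iteration therefore has $\Delta_k\le\delta/\gamma_2$. Then $\rho_k\ge\eta$, so $\Delta_k\le\Delta_{k+1}\le\delta$, and iteration $k+1$ is successful too. By induction, all late iterations are successful and their radii are nondecreasing. These radii cannot tend to zero, a contradiction. □

In the next lemma, the case $\ell=1$ is a trapping argument of the kind used in [1], and the case $\ell=2$ is essentially Lemma 4.10 of [14]. Arguing at a fixed limit point is also familiar from projected gradient trust region methods [2].

**Lemma 2.** *Let $x_*$ be a limit point, and suppose that $\pi_k\ge c\min\{\|s_k\|,1\}^\ell$ near $x_*$. If $\ell=1$, or if $\ell=2$ and $x_*$ is an isolated limit point, then $x_k\to x_*$.*

*Proof.* Successful steps are no longer than the diameter of $\mathcal L$. By (8), there are $K,R>0$ such that, for large $k$,

$$\|x_{k+1}-x_k\|^\ell\le K(f_k-f_{k+1})\quad\text{whenever }\|x_k-x_*\|<R. \tag{10}$$

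For $\ell=1$, let $V_k=\|x_k-x_*\|+K(f_k-f_*)$. If $k$ is large and $V_k<R$, then $V_{k+1}\le V_k$ by (10). Since $\liminf V_k=0$, it follows that $V_k\to0$.

For $\ell=2$, reduce $R$ so that $x_*$ is the only limit point within distance $2R$. For large $k$, no iterate satisfies $R\le\|x_k-x_*\|\le2R$, and the steps in (10) are shorter than $R$. So the iterates eventually remain within distance $R$ of $x_*$, and $x_*$ is their only limit point. □

Since $\|s_k\|\le\beta_s\Delta_k$, Lemma 2 also applies when $\pi_k\ge c\min\{\Delta_k,1\}^\ell$ near $x_*$. For $\ell=1$, this bound would then hold for all large $k$, contrary to Lemma 1. Thus

$$\text{there is no limit point }x_*\text{ such that }\ \pi_k\ge c\min\{\Delta_k,1\}\ \text{ near }x_*. \tag{11}$$

We next compare the two multiplier estimates. Cramer's rule has long been used to bound such estimates in affine scaling [17]. Here it also gives their sign.

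**Lemma 3.** *The sequence $\{\tilde\lambda_k\}$ is bounded. Whenever $j=j_k$ is defined,*

$$(\tilde\lambda_k)_j\le c\,(\lambda_k)_j<0\qquad\text{and}\qquad(\tilde\lambda_k)_j^2\le\tilde\sigma_k^2\le\sigma_k^2+(\lambda_k)_j^2. \tag{12}$$

*Proof.* Let $N^{(j)}(x)$ be $N(x)$ with $D(x)_{jj}$ replaced by 1. If $x\in\mathcal L$ and $y^TN^{(j)}(x)y=0$, then $y_j=0$. Hence $y^TN(x)y=0$, and so $y=0$. The finitely many matrices $N,N^{(1)},\dots,N^{(m)}$ are thus continuous and positive definite on $\mathcal L$, and their eigenvalues lie in a fixed interval $[c,K]$. In particular, $\{\tilde\lambda_k\}$ is bounded.

The systems $N_k\lambda_k=A\nabla f_k$ and $\tilde N_k\tilde\lambda_k=A\nabla f_k$ differ only in column $j$. Cramer's rule therefore has the same numerator for their $j$th unknowns:

$$(\tilde\lambda_k)_j\det\tilde N_k=(\lambda_k)_j\det N_k.$$

Since $(\lambda_k)_j<0$ by definition, the first part of (12) follows. The lower bound on $\tilde\sigma_k^2$ comes from (4) and $(\tilde D_k)_{jj}=1$. The upper bound comes from taking $y=\lambda_k$ in the perturbed version of (3). □

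The usual Cauchy decrease bound [6,13] now holds for both scalings.

**Lemma 4.** *For all $k$,*

$$q_k(g_k^*)\le-c\,\sigma_k\min\{\sigma_k,\Delta_k\}\qquad\text{and}\qquad\tilde q_k(\tilde g_k^*)\le-c\,\tilde\sigma_k\min\{\tilde\sigma_k,\Delta_k\}.$$

*Proof.* Let $(S,d,y,\sigma)$ be $(D_k,g_k,\lambda_k,\sigma_k)$ or its perturbed counterpart. We may assume $\sigma>0$. Let $K$ bound $\|B_k\|$, $\|\lambda_k\|$ and $\|\tilde\lambda_k\|$, and put $t=\min\{1/K,\Delta_k/\sigma\}$.

By (6), $\|td\|_S\le\Delta_k$ and $r(x_k+td)=r_k-tSy$. In an unperturbed row $i$, this slack is $(r_k)_i(1-ty_i)\ge0$. In the perturbed row it is positive, because $y_j<0$ by Lemma 3. So $t$ is admissible, and (6) gives

$$q_S(t^*d)\le q_S(td)\le-t\sigma^2+\tfrac12Kt^2\sigma^2\le-\tfrac12t\sigma^2.$$

The linear term of $q_S$ is negative along $d$. Hence $q_S(\theta_kt^*d)\le\theta_k^2q_S(t^*d)\le-\frac12\theta_0^2t\sigma^2$, which is the required bound. □

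**Theorem 1.** *Assume that (AS.0) holds, $f$ is continuously differentiable, $\{B_k\}$ is bounded, and (AS.1) holds for large $k$.*

*(a) Then $\nabla f_k^Tg_k\to0$, and complementarity holds at every limit point.*

*(b) If (AS.2) also holds for large $k$, then $\nabla f_k^T\tilde g_k\to0$, and the first order necessary conditions hold at every limit point.*

*Proof.* (a) If $\sigma(x_*)>0$ at a limit point, then $\sigma_k\ge c$ near $x_*$. Lemma 4 and (AS.1) then contradict (11). So $\sigma$ vanishes at every limit point, and $\nabla f_k^Tg_k=-\sigma_k^2\to0$ by compactness.

(b) Suppose that $(\lambda_*)_i=-2\epsilon<0$ at a limit point. By (a), $(r_*)_i=0$. Near $x_*$ we have $(r_k)_i<\epsilon<-(\lambda_k)_i$, so $j_k$ is defined and $(\lambda_k)_{j_k}<-\epsilon$. By (12), $\tilde\sigma_k\ge c$ near $x_*$. Lemma 4 and (AS.2) again contradict (11).

Thus $\lambda_*\ge0$ at every limit point, and the negative part of $\lambda_k$ tends to zero. The upper bound in (12), together with $\tilde\sigma_k=\sigma_k$ when $j_k$ is undefined, gives $\nabla f_k^T\tilde g_k=-\tilde\sigma_k^2\to0$. □

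We turn to second order conditions. The matrices of the quadratic term of $q_k$ and of the norm $\|\cdot\|_k$ are

$$M_k=B_k+A^TD_k^{-1}C_kA,\qquad G_k=I+A^TD_k^{-1}A.$$

By the optimality conditions for a global solution of a trust region subproblem ([14], [6, Chap. 7]), there is $\nu_k\ge0$ such that

$$(M_k+\nu_kG_k)p_k=-\nabla f_k,\qquad M_k+\nu_kG_k\succeq0,\qquad\nu_k(\Delta_k-\|p_k\|_k)=0. \tag{13}$$

Consequently,

$$q_k(tp_k)=-\left(t-\tfrac12t^2\right)p_k^T(M_k+\nu_kG_k)p_k-\tfrac12\nu_kt^2\Delta_k^2. \tag{14}$$

As in [5], define the multiplier $\lambda_{k+1}^p=-D_k^{-1}(C_k+\nu_kI)Ap_k$. Then

$$A^T\lambda^p_{k+1}=\nabla f_k+(B_k+\nu_kI)p_k,\qquad D_k\lambda_{k+1}^p=-(C_k+\nu_kI)Ap_k. \tag{15}$$

The next lemma contains all that is needed about the step to the boundary.

**Lemma 5.** *If $\tau_k<1$ and constraint $i$ is active at $x_k+\tau_kp_k$, then*

$$\nu_k+(1-\tau_k)\,|(\lambda_k)_i|\le K\tau_k\|p_k\|. \tag{16}$$

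*Moreover, $q_k(p_k^*)\le-c\,\nu_k\min\{\nu_k,\Delta_k\}^2$ for all $k$.*

*Proof.* Multiply the first equation of (15) by $A$ and add the second. The terms containing $\nu_k$ cancel. Subtracting $N_k\lambda_k=A\nabla f_k$ leaves

$$N_k(\lambda_{k+1}^p-\lambda_k)=(AB_k-C_kA)p_k.$$

Hence $\|\lambda_{k+1}^p-\lambda_k\|\le K\|p_k\|$. Since $\tau_ka_i^Tp_k=-(r_k)_i\ne0$, row $i$ of the second equation of (15) gives

$$|(\lambda_k)_i|+\nu_k=\tau_k(\lambda_{k+1}^p)_i\le\tau_k\big(|(\lambda_k)_i|+K\|p_k\|\big).$$

This is (16). As $\|p_k\|\le\Delta_k$, we obtain $\tau_k\Delta_k\ge\min\{\nu_k/K,\Delta_k\}$, whether or not $\tau_k<1$. Finally, (14) gives $q_k(p_k^*)\le-\frac12\theta_0^2\nu_k(\tau_k\Delta_k)^2$. □

Let $T(x_*)=\{d:a_i^Td=0\text{ whenever }(r_*)_i=0\}$. The second order necessary condition is

$$d^T\nabla^2f_*\,d\ge0\quad\text{for all }d\in T(x_*). \tag{17}$$

**Theorem 2.** *Assume that (AS.0) holds, $f$ is twice continuously differentiable, and (AS.1) and (AS.3) hold for large $k$. Then*

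*(a) some limit point satisfies (17);*

*(b) every isolated limit point satisfies (17).*

*Proof.* We first show that if (17) fails at a limit point $x_*$, then $\nu_k\ge c$ near $x_*$. Take $d\in T(x_*)$ with $d^T\nabla^2f_*d<0$. If $a_i^Td\ne0$, then $(r_*)_i>0$, and so $(\lambda_*)_i=0$ by Theorem 1(a). Along any subsequence converging to $x_*$, therefore, $\|d\|_k$ stays bounded and $d^TM_kd\to d^T\nabla^2f_*d$. The claim follows because (13) gives $\nu_k\|d\|_k^2\ge-d^TM_kd$.

By (AS.3) and Lemma 5, $\pi_k\ge c\,\nu_k\min\{\nu_k,\Delta_k\}^2$ for large $k$.

(a) Lemma 1 with $\ell=2$ shows that $\liminf\nu_k=0$. Choose a convergent subsequence of $\{x_k\}$ along which $\nu_k\to0$. By the claim, its limit satisfies (17).

(b) If (17) fails at an isolated limit point $x_*$, then $\pi_k\ge c\min\{\Delta_k,1\}^2$ near $x_*$. Lemma 2 gives $x_k\to x_*$, which contradicts (a). □

## 4. Local convergence

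In this section, $x_*$ is a limit point at which second order sufficiency and strict complementarity hold:

**(AS.4)** The function $f$ is twice continuously differentiable on $\mathcal F$. The pair $(x_*;\lambda_*)$ satisfies (2), with $\lambda_*\ge0$ and $\lambda_*+r_*>0$ componentwise. Moreover, $d^T\nabla^2f_*d>0$ for all nonzero $d\in T(x_*)$.

Under (AS.4), $x_*$ is a strict local minimizer of (1) [15, Theorem 12.6]. All limit points have the same objective value, so $x_*$ is an isolated limit point. Define

$$J_k=\begin{bmatrix}\nabla^2f_k&-A^T\\ C_kA&D_k\end{bmatrix},$$

and define $J_*$ in the same way with $C_*=\operatorname{diag}(\lambda_*)$. The next lemma replaces Theorem 3 of [5]. Its part (b) is proved by the standard argument, which is also used there.

**Lemma 6.** *Assume that (AS.4) holds and that $B_k=\nabla^2f_k$ for large $k$. Then*

*(a) near $x_*$, $d^TM_kd\ge c\|d\|_k^2$ for all $d$;*

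*(b) $J_*$ is nonsingular.*

*Proof.* (a) Otherwise, along a subsequence converging to $x_*$, there are $d_k$ with $\|d_k\|_k=1$ and $\limsup d_k^TM_kd_k\le0$. The unit vectors $(d_k;D_k^{-1/2}Ad_k)$ have a limit point $(d;\hat d)\ne0$, which satisfies

$$Ad=D_*^{1/2}\hat d,\qquad d^T\nabla^2f_*d+\hat d^TC_*\hat d\le0.$$

The equation gives $d\in T(x_*)$. The inequality then gives $d=0$ and $C_*\hat d=0$, and the equation gives $D_*\hat d=0$. Since $C_*+D_*$ is nonsingular, $\hat d=0$, a contradiction.

(b) Let $J_*(u;z)=0$. By strict complementarity, the second block row says that $a_i^Tu=0$ for active $i$ and $z_i=0$ for all other $i$. So $u\in T(x_*)$ and $u^T\nabla^2f_*u=(Au)^Tz=0$, which forces $u=0$. Then $A^Tz=0$ and $D_*z=0$, so $z=0$ by (AS.0). □

In part (a), $d^TM_kd/\|d\|_k^2$ is the Rayleigh quotient of the reduced Hessian, denoted $Z_k^T\hat H_kZ_k$ in [5]. That matrix is thus positive definite exactly when $M_k$ is.

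**Theorem 3.** *Assume that (AS.0) holds, (AS.1) and (AS.3) hold for large $k$, and a limit point $x_*$ satisfies (AS.4). Then $x_k\to x_*$ and $\{\Delta_k\}$ is bounded away from zero. For large $k$, the matrix $M_k$ is positive definite and the iteration is successful.*

*Proof.* As in [5], we first bound the steps by the projected gradient. Near $x_*$, if $q_k(d)\le0$, then Lemma 6(a) and (6) give $\frac c2\|d\|_k^2\le-\nabla f_k^Td\le\sigma_k\|d\|_k$. Thus

$$q_k(d)\le0\quad\Longrightarrow\quad\|d\|_k\le K\sigma_k. \tag{18}$$

By (AS.3), this applies to $s_k$, so $\|s_k\|\le K\min\{\sigma_k,\Delta_k\}$. Lemma 4 and (AS.1) now give

$$-\psi_k(s_k)\ge c\|s_k\|^2\quad\text{near }x_*. \tag{19}$$

By Lemma 2, $x_k\to x_*$. So Lemma 6(a), (18) and (19) hold for all large $k$. Since $\sigma_k\to0$, we have $s_k\to0$. Then (9) and (19) give $\rho_k\to1$. Hence all late iterations are successful, and $\Delta_k$ is eventually nondecreasing. □

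For the quadratic rate we use Lipschitz continuity of the Hessian at $x_*$:

$$\|\nabla^2f(x)-\nabla^2f_*\|=O(\|x-x_*\|)\quad\text{as }x\to x_*\text{ in }\mathcal F. \tag{20}$$

**Theorem 4.** *In addition to the assumptions of Theorem 3, let $1-\theta_k=O(\|(x_k;\lambda_k)-(x_*;\lambda_*)\|)$.*

*(a) For large $k$, $\|p_k\|_k<\Delta_k$, and the step $p_k^*$ satisfies (7), (AS.1), (AS.2) and (AS.3) and would be successful.*

*(b) Suppose that $x_{k+1}=x_k+p_k^*$ whenever $k$ is large and this step would be successful. Then*

$$\|(x_{k+1};\lambda_{k+1}^p)-(x_*;\lambda_*)\|=o(\|x_k-x_*\|).$$

*If (20) holds, the right side can be replaced by $O(\|x_k-x_*\|^2)$. In that case both $\{x_k\}$ and $\{(x_k;\lambda_k^p)\}$ converge quadratically.*

*Proof.* Let $e_k=x_k-x_*$ and let $k$ be large. By (18), $\|p_k\|_k\to0$. The radii are bounded away from zero, so $\|p_k\|_k<\Delta_k$ and $\nu_k=0$.

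Since $x_k+\tau_kp_k\to x_*$, any constraint $i$ active at $x_k+\tau_kp_k$ is active at $x_*$. It has $(\lambda_k)_i\ge c$ by strict complementarity, so (16) gives $1-\tau_k=O(\|p_k\|)$. By (4), $\lambda(x)$ is continuously differentiable around $x_*$, so $\lambda_k-\lambda_*=O(\|e_k\|)$. Therefore

$$1-\alpha_k=O(\|p_k\|+\|e_k\|),\qquad\text{and in particular }\alpha_k\to1. \tag{21}$$

(a) Since $s_k\ne0$, (18) gives $\sigma_k>0$. Convexity of $q_k$, optimality of $p_k$ and Lemma 4 yield

$$\psi_k(p_k^*)\le q_k(p_k^*)\le\alpha_kq_k(p_k)\le\alpha_kq_k(g_k^*)<0.$$

So $p_k^*$ satisfies (AS.3), and it satisfies (AS.1) because $\alpha_k\to1$. Strict complementarity gives $r_k+\lambda_k>0$. Hence $\tilde D_k=D_k$, and (AS.2) follows in the same way. The remaining requirements of (7) hold because $\theta_k<1$ and $p_k^*\to0$. The derivation of (19) now applies to $p_k^*$, and (9) shows that its ratio of actual to predicted decrease tends to 1.

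(b) By (a), $e_{k+1}=e_k+\alpha_kp_k$. Complementarity at $x_*$ gives $D_k\lambda_*=C_*r_k=C_*Ae_k$. Combining this and $\nabla f_*=A^T\lambda_*$ with (15), where $\nu_k=0$, we obtain

$$J_k\begin{bmatrix}e_k+p_k\\ \lambda_{k+1}^p-\lambda_*\end{bmatrix}=w_k\stackrel{\rm def}{=}\begin{bmatrix}\nabla^2f_k\,e_k-(\nabla f_k-\nabla f_*)\\ (C_k-C_*)Ae_k\end{bmatrix}. \tag{22}$$

The second block of $w_k$ is $O(\|e_k\|^2)$. The first is $o(\|e_k\|)$, and it is $O(\|e_k\|^2)$ under (20).

By Lemma 6(b), $J_k^{-1}$ is bounded for large $k$. So both $e_k+p_k$ and $\lambda_{k+1}^p-\lambda_*$ are $O(\|w_k\|)$. In particular, $p_k=O(\|e_k\|)$, and (21) gives

$$e_{k+1}=(e_k+p_k)-(1-\alpha_k)p_k=O(\|w_k\|+\|e_k\|^2).$$

Both rates follow. □

The following example shows that (20) cannot be omitted from the quadratic rate statement. Consider

$$\min\ \tfrac12x^2+\tfrac25|x|^{5/2}\quad\text{subject to}\quad x\ge-1.$$

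Here $f$ is twice continuously differentiable, and (AS.0) and (AS.4) hold with $x_*=0$ and $\lambda_*=0$. Take $B_k=f''(x_k)$, $\Delta_k=1$, $\theta_k=1-x_k$ and $s_k=p_k^*$. For small $x_k>0$ we have $0<\lambda_k=O(x_k)$, $\tilde D_k=D_k$, $\nu_k=0$ and $\tau_k=1$. Hence

$$x_k+s_k=x_k-(1-x_k)\frac{x_k+x_k^{3/2}}{1+\frac32x_k^{1/2}+O(x_k)}=\tfrac12x_k^{3/2}+O(x_k^2).$$

The actual and predicted decreases are both asymptotic to $x_k^2/2$, and the chain of inequalities in the proof of Theorem 4(a) applies. For small $x_0>0$, every iteration therefore satisfies (7), (AS.1)–(AS.3) and $\rho_k\ge\eta$. All hypotheses of Theorem 6 in [5] are met. However, $\log(1/x_k)=O((3/2)^k)$, whereas quadratic convergence of $\{(x_k;\lambda_k^p)\}$ would force $\log(1/x_k)\ge c\,2^k$ for large $k$.

## 5. Conclusion

Under the compactness and rank assumption (AS.0), the global convergence of TRAM follows from two facts about trust region iterations (Lemmas 1 and 2) and from decrease bounds of the same form as in unconstrained minimization (Lemmas 4 and 5). The constraints are handled through the normal equations (4). These keep the gradient steps feasible, preserve the sign of the perturbed multiplier, and bound the step to the boundary along the trust region solution.

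Under second order sufficiency and strict complementarity, the same bounds give convergence of the whole sequence and acceptance of the damped Newton step. With the damping of Theorem 4, equation (22) gives a superlinear rate, which is quadratic when the Hessian is Lipschitz continuous at the solution. The rate holds for the primal iterates alone as well as for the primal-dual pairs.
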